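# How well must the noise level be known? The Bakushinskii veto in the average case setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear ill-posed problems with a Gaussian random solution and arbitrary deterministic noise of unknown size. For every compact injective operator and every centered Gaussian prior we determine, up to an absolute constant, which errors a single method can achieve simultaneously at all noise levels. The Bakushinskii veto persists on average, but it is very weak. Under power type decay one method is asymptotically optimal, with constant one, on an exponentially wide window of noise levels. We find the critical window and the exact loss beyond it. A variant of quasi-optimality is order optimal on windows of the same type, with no condition on the structure of the noise.

## 1. Introduction

An ill-posed equation

$$Ax=y$$

can be solved stably from data with $\|y^\delta-y\|\le\delta$, provided that the noise level $\delta$ is known. By the veto of Bakushinskii [1], no method which ignores $\delta$ converges in the worst case.

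Bauer and Mathé [3] explain the practical success of such methods in four settings. One of these, the *average case setting*, combines a random solution with deterministic noise. They point out that this setting was unexplored and that it admits two error criteria [3, Remark 2]. Their oracle bound for quasi-optimality covers it under a two-sided growth condition on the propagated noise [3, Assumption 4.2].

We drop all conditions on the noise except its size, and ask: *if the solution is random, how accurately must $\delta$ be known?* That is, on which windows $[\delta_0,\delta_1]$ can one method compete with the best method that is told $\delta$?

Section 2 fixes the setting. Section 3 gives the answer for general operators and Gaussian priors, up to an absolute constant and for both criteria. Section 4 treats singular values $k^{-\mu}$ and prior standard deviations $k^{-\nu}$. There the loss is governed by

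$$\delta_1^{1/(\mu+\nu-1/2)}\log(1/\delta_0).$$

We compute the exact limiting loss and show that there is none up to a positive critical value of this quantity. We also show that $\log^*(1/\delta)+O(1)$ methods are necessary and sufficient to serve all levels in $[\delta,1]$, and we discuss earlier work. Section 5 presents a simple parameter choice which needs only a lower bound on the smoothness of the prior.

## 2. Setting and error criteria

### 2.1. The model

Let $A\colon\mathcal X\to\mathcal Y$ be a compact injective operator between real separable Hilbert spaces, with singular system $(t_k,u_k,v_k)$. We observe

$$y^\delta=Ax+\delta\xi,\qquad \|\xi\|\le1 .$$

The solution $x$ has a centered Gaussian law $P$ with covariance $K^2$, where $K\ge0$ is a nonzero Hilbert–Schmidt operator. We write $x=K\zeta$ with a standard cylindrical Gaussian $\zeta$. No relation between $K$ and $A$ is assumed.

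### 2.2. The setting

A *method* is any Borel map $R\colon\mathcal Y\to\mathcal X$. The two criteria of [3], with the unit ball as noise set, are

$$e(R,\delta)=\sup_{\|\xi\|\le1}\big(\mathbb E\|x-R(y^\delta)\|^2\big)^{1/2},\qquad e^{avg}(R,\delta)=\Big(\mathbb E\sup_{\|\xi\|\le1}\|x-R(y^\delta)\|^2\Big)^{1/2}.$$

The inner supremum is universally measurable, since its strict superlevel sets are projections of Borel sets. Both errors are nondecreasing in $\delta\ge0$, and $e\le e^{avg}$.

The optimal error for a known noise level, and the *price* of a window, are

$$e_*(\delta)=\inf_Re(R,\delta),\qquad \Pi(\delta_0,\delta_1)=\inf_R\sup_{\delta_0\le\delta\le\delta_1}\frac{e(R,\delta)}{e_*(\delta)} .$$

Some lower bounds use random perturbations. If $h\in\mathcal X$ is independent of $x$, then conditioning on $h$ gives, for $t>0$,

$$e(R,\delta)^2\ge t^2\Big(\mathbb P\{\|x-R(A(x+h))\|\ge t\}-\mathbb P\{\|Ah\|>\delta\}\Big).\tag{1}$$

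### 2.3. Gaussian tools

Let $W$ be a centered Gaussian element with $\mathbb E\|W\|^2=v$ and largest covariance eigenvalue $\sigma^2$. We use the following standard facts; see [17, Lemma 1] for (G2) and [7] for (G3) and (G4).

- **(G1)** $\mathbb E\|W\|^4\le3v^2$. Hence $\mathbb P\{\|W\|^2\ge v/2\}\ge1/12$, by the Paley–Zygmund inequality.
- **(G2)** For $u>0$ and $0<\theta\le1$,
$$\mathbb P\{\|W\|>\sqrt v+\sigma\sqrt{2u}\}\le e^{-u},\qquad \mathbb P\{|\|W\|^2-v|>\theta v\}\le2e^{-\theta^2v/(16\sigma^2)} .$$
- **(G3)** (Anderson) $\mathbb P\{\|W-z\|\ge t\}\ge\mathbb P\{\|W\|\ge t\}$ for every fixed $z$.
- **(G4)** (Cameron–Martin) The law of $x+Kg$ has a $P$-density with $L^2(P)$-norm at most $e^{\|g\|^2/2}$.

## 3. Main result

The answer involves the modulus of continuity of $A^{-1}$ on the Cameron–Martin balls,

$$\omega(\delta,r)=\sup\{\|Kg\|:\ \|g\|\le r,\ \|AKg\|\le\delta\}.$$

### 3.1. A family of linear methods

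For $\tau\ge0$ let $M_\tau$ be the positive part of the trace class operator $K^2-\tau^2KA^*AK$.

**Lemma 3.1.** *There is a linear method $L_\tau$ with $\|L_\tau\|\le\tau$ whose bias $W=x-L_\tau Ax$ satisfies $v\le\operatorname{tr}M_\tau$ and $\sigma^2\le\|M_\tau\|$.*

*Proof.* We have $\|Kg\|^2\le\|\tau AKg\|^2+\|M_\tau^{1/2}g\|^2$. Thus $(\tau AKg,M_\tau^{1/2}g)\mapsto Kg$ is a well-defined linear contraction on a subspace of $\mathcal Y\oplus\mathcal X$. Extend it to a contraction $(V_1,V_2)$ on the whole space and put $L_\tau=\tau V_1$. Then $(I-L_\tau A)K=V_2M_\tau^{1/2}$, which gives both bounds. □

**Lemma 3.2.** *Let $\delta,\eta,r>0$ and $\tau=\eta/\delta$.*

*(a) If $\eta\ge35e_*(\delta)$, then $\operatorname{tr}M_\tau\le\eta^2$.*

*(b) If $\eta\ge\omega(\delta,r)$, then $r^2\|M_\tau\|\le\eta^2$.*

*Proof.* (a) Suppose that $\operatorname{tr}M_\tau>\eta^2$. Let $\mathsf Q$ be the orthogonal projection onto the closure of the range of $M_\tau$, and let $V=\|K\mathsf Q\|_{HS}^2$. Then

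$$V-\tau^2\|AK\mathsf Q\|_{HS}^2>\eta^2 .$$

Put $s=\eta^2/(24V)<1/24$ and $h=\sqrt s\,K\mathsf Q\zeta'$, where $\zeta'$ is an independent copy of $\zeta$. Since $\mathbb E\|Ah\|^2\le sV/\tau^2=\delta^2/24$, we have $\mathbb P\{\|Ah\|>\delta\}\le1/24$.

Let $W=(1+s)^{-1}K\mathsf Q(s\zeta-\sqrt s\,\zeta')$. Both $x-W$ and $x+h$ are functions of $(I-\mathsf Q)\zeta$ and $\mathsf Q(\zeta+\sqrt s\,\zeta')$, and $W$ is independent of this pair. Moreover,

$$\mathbb E\|W\|^2=\frac{sV}{1+s}\ge\frac{\eta^2}{25}.$$

By (G3) and (G1), every method satisfies $\|x-R(A(x+h))\|^2\ge\eta^2/50$ with probability at least $1/12$. Now (1) gives $e_*(\delta)^2\ge\eta^2/1200>(\eta/35)^2$, a contradiction.

(b) Otherwise some $g$ with $\|g\|=r$ satisfies $\|Kg\|^2>\eta^2+\tau^2\|AKg\|^2$. Multiplying $g$ by $\min\{1,\delta/\|AKg\|\}$ shows that $\omega(\delta,r)>\eta$. □

### 3.2. Statement of the main result

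For $\varepsilon\ge0$ put

$$\Phi_\varepsilon(\delta)=\max\Big\{\varepsilon,\ e_*(\delta),\ \sup_{r\ge0}\big(\omega(\delta,r)-\varepsilon e^{r^2/2}\big)\Big\}.$$

**Theorem 1.**

*(a) Every method $R$ with $e(R,0)=\varepsilon$ satisfies $e(R,\delta)\ge\Phi_\varepsilon(\delta)$ for all $\delta>0$.*

*(b) For every $\varepsilon>0$ there is one method $R_\varepsilon$ with $e^{avg}(R_\varepsilon,\delta)\le1300\,\Phi_\varepsilon(\delta)$ for all $\delta>0$.*

Thus, up to an absolute factor, the best error curves form a one-parameter family. The parameter is the error accepted for exact data, and the family is the same for both criteria.

*Proof.* (a) The bounds by $\varepsilon$ and $e_*(\delta)$ are clear. Let $h=Kg$ with $\|g\|\le r$ and $\|Ah\|\le\delta$. Then

$$\|h\|\le\|x-R(A(x+h))\|+\|x+h-R(A(x+h))\| .$$

The first term has mean at most $e(R,\delta)$. By (G4) and the Cauchy–Schwarz inequality, the second has mean at most $\varepsilon e^{r^2/2}$.

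(b) For $j\ge1$ let $\eta_j=35\cdot2^j\varepsilon$ and $r_j^2=2j\log2$. Let $\tau_j$ be the least $\tau\ge0$ with

$$\operatorname{tr}M_\tau\le\eta_j^2\quad\text{and}\quad r_j^2\|M_\tau\|\le\eta_j^2 .$$

Spectral cut-off shows that $e_*(\delta)\to0$ as $\delta\to0$. Hence $\inf_\tau\operatorname{tr}M_\tau=0$ by Lemma 3.2(a), and such $\tau$ exist. There is a least one because $\operatorname{tr}M_\tau$ and $\|M_\tau\|$ are suprema of continuous functions of $\tau$. Write $L_j=L_{\tau_j}$, and note that $L_j=0$ for large $j$.

Define $R_\varepsilon(y)=L_{j_*}y$, where

$$j_*=\min\{j\ge1:\ \|L_jy-L_iy\|\le8\eta_i\ \text{ for all } i\ge j\}.$$

Fix $\delta>0$, and let $j_\delta$ be the least $j\ge1$ with $2^j\varepsilon\ge\Phi_\varepsilon(\delta)$. Then $2^{j_\delta}\varepsilon\le2\Phi_\varepsilon(\delta)$. For $i\ge j_\delta$ we have $35e_*(\delta)\le\eta_i$ and

$$\omega(\delta,r_i)\le\Phi_\varepsilon(\delta)+2^i\varepsilon\le\eta_i .$$

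Lemma 3.2 therefore gives $\delta\|L_i\|\le\delta\tau_i\le\eta_i$.

By Lemma 3.1 and (G2) with $u=2r_i^2$,

$$\mathbb P\{\|x-L_iAx\|>3\eta_i\}\le16^{-i},\qquad i\ge1 .$$

Let $j_x$ be the least $j\ge1$ such that $\|x-L_iAx\|\le3\eta_i$ for all $i\ge j$. Then $\mathbb P\{j_x=j\}\le16^{1-j}$, so $\mathbb E\,4^{j_x}\le16/3$.

Put $k=\max\{j_\delta,j_x\}$. For all $\xi$ and all $i\ge k$ we have $\|x-L_iy^\delta\|\le4\eta_i$. Hence $j_*\le k$, and $\|x-R_\varepsilon(y^\delta)\|\le12\eta_k$. As $k$ does not depend on $\xi$,

$$e^{avg}(R_\varepsilon,\delta)^2\le420^2\Big(4\Phi_\varepsilon(\delta)^2+\tfrac{16}3\varepsilon^2\Big)\le1300^2\,\Phi_\varepsilon(\delta)^2 .\qquad\square$$

**Corollary 1** (the veto on average). *Let $K$ have infinite rank. If $e(R,0)=0$, then $e(R,\delta)=\infty$ for all $\delta>0$. In particular, no method satisfies $e(R,\delta)\to0$ as $\delta\to0$.*

*Proof.* The compact operator $A$ is not bounded below on the range of $K$, so $\Phi_0(\delta)=\infty$. By monotonicity, convergence would force $e(R,0)=0$. □

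## 4. Discussion and relation to previous work

We now evaluate the price for the operator and prior of [3, Assumption 5.1].

### 4.1. Power type decay

**Assumption 4.1.** We have $t_k=k^{-\mu}$ and $Ku_k=\gamma_ku_k$ with $\gamma_k=k^{-\nu}$, where $\mu>0$ and $\nu>1/2$.

This is assumed in §§4.1–4.2, and constants may depend on $\mu$ and $\nu$. Put

$$a=\mu+\nu-\tfrac12,\qquad\kappa=\frac{\nu-1/2}{a},\qquad N=N(\delta)=\delta^{-1/a},$$

so that $\delta^{2\kappa}=N^{1-2\nu}=\delta^2N^{2\mu}$. For a window $[\delta_0,\delta_1]$ let $N_1=N(\delta_1)$ and

$$\Lambda=2\kappa\,\delta_1^{1/a}\log(1/\delta_0),\qquad\text{so that}\qquad\delta_0^{2\kappa}=e^{-\Lambda N_1}.\tag{2}$$

In this section $x_k=\langle x,u_k\rangle$, and we write the data as

$$z_k=\langle y^\delta,v_k\rangle/t_k=x_k+h_k,\qquad\sum_k t_k^2h_k^2\le\delta^2 .$$

A *profile* is a measurable function $s\ge0$ on $(0,\infty)$ with $\int u^{-2\mu-2\nu}s(u)\,du\le1$. We call it *regular* if it is continuous, has compact support, and the inequality is strict. Let

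$$H(s)=\tfrac12\big(s-\log(1+s)\big),\qquad s\ge0 .$$

This function is increasing, convex and Lipschitz.

For a regular profile, draw independent $h_k\sim\mathcal N(0,\gamma_k^2s_k)$ with $s_k=s(k/N)$, independently of $x$. The law $\tilde P$ of $z=x+h$ satisfies

$$\log\frac{d\tilde P}{dP}(z)=\frac12\sum_k\Big(\frac{s_k}{1+s_k}\frac{z_k^2}{\gamma_k^2}-\log(1+s_k)\Big).$$

Riemann sums and Chebyshev's inequality give, in probability as $\delta\to0$,

$$\frac{\|Ah\|^2}{\delta^2}\to\int u^{-2\mu-2\nu}s<1,\qquad\frac{\|h\|^2}{\delta^{2\kappa}}\to\int u^{-2\nu}s,\qquad\frac1N\log\frac{d\tilde P}{dP}(z)\to\int H(s).\tag{3}$$

Any profile can be approximated by regular ones: truncate its support and height, multiply by a factor slightly below one, and approximate in $L^1$ on a compact interval.

**Lemma 4.1.** *As $\delta\to0$ we have $e_*(\delta)\sim c_*\delta^\kappa$, where*

$$c_*^2=\min_{\tau>0}\Big\{\tau^2+\int_0^\infty u^{-2\nu}(1-\tau u^{-\mu})_+^2\,du\Big\}.$$

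*Consequently $e_*(\delta)\asymp\delta^\kappa$ on $(0,1]$.*

*Proof.* The integral is a positive multiple of $\tau^{(1-2\nu)/\mu}$, so a minimizer $\tau$ exists. Put $\phi_k=\min\{1,\tau(k/N)^{-\mu}\}$. The linear method $(\phi_kz_k)_k$ has mean squared error

$$\sum_k(1-\phi_k)^2\gamma_k^2+\sum_k\phi_k^2h_k^2\le\sum_k(1-\phi_k)^2\gamma_k^2+\tau^2N^{2\mu}\delta^2=(c_*^2+o(1))\delta^{2\kappa}.\tag{4}$$

For the lower bound, take the random noise of a regular profile. The residual $x-\mathbb E(x\mid z)$ is independent of $z$, and has independent Gaussian coordinates with variances $\gamma_k^2s_k/(1+s_k)$. Its squared norm, divided by $\delta^{2\kappa}$, tends in probability to $\int u^{-2\nu}s/(1+s)$. Hence (G3), (1) and (3) give

$$\liminf_{\delta\to0}\delta^{-2\kappa}e_*(\delta)^2\ge\int u^{-2\nu}\frac s{1+s}.$$

By approximation this holds for all profiles. Stationarity at the minimizer reads $\tau=\int u^{-2\nu-\mu}(1-\tau u^{-\mu})_+$. This shows that $s(u)=(u^\mu/\tau-1)_+$ is a profile with $\int u^{-2\nu}s/(1+s)=c_*^2$. □

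**Corollary 2.** *Let $p=\mu/(2\mu+2\nu)$. Uniformly for $0<\delta_0\le\delta_1\le1$,*

$$\Pi(\delta_0,\delta_1)\asymp(1+\Lambda)^p .$$

*The upper bound also holds with $e^{avg}$ in the numerator of $\Pi$. The lower bound uses only the two levels $\delta_0$ and $\delta_1$.*

*Proof.* Hölder's inequality gives

$$\omega(\delta,r)\le\delta^{1-2p}r^{2p}=\delta^\kappa(r^2/N)^p .$$

For $r\ge\delta$, the element $g=ru_k$ with $k=\lceil(r/\delta)^{1/(\mu+\nu)}\rceil$ attains this bound up to the factor $2^{-\nu}$.

Apply Theorem 1(b) with $\varepsilon=\delta_0^\kappa$. Since $\omega(\delta,r)\le r\le e^{r^2/4}$, only $r^2\le2\Lambda N_1$ contributes to $\Phi_\varepsilon$. Hence $\Phi_\varepsilon(\delta)\le C(1+\Lambda)^p\delta^\kappa$ on the window.

Conversely, let $e(R,\delta)\le\Gamma e_*(\delta)$ at both endpoints. Since $\Gamma\ge1$, we may assume $\Lambda\ge4\nu$. Take $r^2=\Lambda N_1/2$. By (2),

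$$e(R,0)e^{r^2/2}\le C\Gamma e^{-\Lambda N_1/4}\le C\Gamma\delta_1^\kappa .$$

Theorem 1(a) at $\delta_1$ now gives $2C\Gamma\ge2^{-\nu}(\Lambda/2)^p$. □

Let $\log^*u$ be the number of times the logarithm must be applied to $u$ to obtain a value at most $1$.

**Corollary 3.** *Fix a sufficiently large $\Gamma$, and say that $R$ serves the level $\delta'$ if $e(R,\delta')\le\Gamma e_*(\delta')$. The least number of methods which together serve all levels in $[\delta,1]$ is $\log^*(1/\delta)+O(1)$.*

*Proof.* In the variable $\ell=\log N$ we have $\Lambda=(2\nu-1)\ell_0e^{-\ell_1}$. By Corollary 2, each interval $[\ell,e^\ell]$ is served by one method. This gives the upper bound.

By the same corollary, the levels served by any one method lie in an interval $[\ell,Ce^\ell]$. Choose $b>0$ with $e^b\ge C+b$, so that $Ce^\ell+b\le e^{\ell+b}$ for $\ell\ge0$. If $n$ such intervals cover $[0,\log N(\delta)]$, then $\log N(\delta)$ is at most the $n$-fold iterated exponential of $b$. □

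### 4.2. The exact price

For $\lambda\ge0$ define

$$\Psi(\lambda)=\sup\Big\{\int_0^\infty u^{-2\nu}s(u)\,du:\ s\text{ a profile},\ \int_0^\infty H(s(u))\,du\le\lambda\Big\}.$$

**Lemma 4.2.** *The function $\Psi$ is concave and continuous, and it increases strictly from $0$ to $\infty$.*

*Proof.* Concavity follows from the convexity of $H$. For $\theta>0$ we have $s\le\theta+C_\theta H(s)$. Splitting the integral at $u=b$ gives

$$\Psi(\lambda)\le b^{2\mu}+\frac{\theta\,b^{1-2\nu}}{2\nu-1}+C_\theta b^{-2\nu}\lambda .$$

Thus $\Psi$ is finite and $\Psi(0+)=0$. A suitable multiple of $\mathbf 1_{[b,2b]}$ is a profile with $\int u^{-2\nu}s\ge b^{2\mu}$, so $\Psi$ is unbounded. An unbounded, nondecreasing, concave function is strictly increasing. □

For a finite index set $I$ and $0<\theta<1/2$, put $G^2=\sum_{k\in I}\gamma_k^2$ and define the *shrunken block*

$$\hat x_I=w\,z_I,\qquad w=\min\{1,\ (1+2\theta)G^2/\|z_I\|^2\}.$$

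**Lemma 4.3.** *Let $h_I$ be deterministic, and put*

$$D=\|h_I\|,\qquad F=\frac{G^2D^2}{G^2+D^2},\qquad d=\frac{G^2}{\max_{k\in I}\gamma_k^2},\qquad\Theta=\frac{(1+2\theta)^3}{(1-2\theta)^2}.$$

*Then $\|\hat x_I\|\le2G$, and for every event $\mathcal E$ and $0<\beta<1$,*

$$\mathbb E\big(\|\hat x_I-x_I\|^2\mathbf 1_{\mathcal E}\big)\le\Theta F\,\mathbb P(\mathcal E)+C_\beta G^2\min\{\mathbb P(\mathcal E),\,4e^{-\theta^2d/16}\}^\beta .$$

*Proof.* The first claim is immediate. By (G2) and the normal tail bound, outside an event $\mathcal B$ of probability at most $4e^{-\theta^2d/16}$ we have

$$|\|x_I\|^2-G^2|\le\theta G^2,\qquad|\langle x_I,h_I\rangle|\le\theta GD .$$

There $\|z_I\|^2/(G^2+D^2)\in[1-2\theta,1+2\theta]$. With $\bar w=G^2/(G^2+D^2)$ this gives $\bar w\le w\le\frac{1+2\theta}{1-2\theta}\bar w$. Therefore

$$\|\hat x_I-x_I\|^2\le(1+2\theta)\big(w^2D^2+(1-w)^2G^2\big)\le\Theta\big(\bar w^2D^2+(1-\bar w)^2G^2\big)=\Theta F .$$

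On $\mathcal E\cap\mathcal B$ use $\|\hat x_I-x_I\|\le\|x_I\|+2G$, Hölder's inequality, and the moment bound $\mathbb E\|x_I\|^{2m}\le C_mG^{2m}$. □

**Theorem 2.** *Let $\delta_0\le\delta_1\to0$ in such a way that $\Lambda\to\lambda\in[0,\infty)$. Then*

$$\Pi(\delta_0,\delta_1)\longrightarrow\max\Big\{1,\ \frac{\sqrt{\Psi(\lambda)}}{c_*}\Big\}.$$

*In particular, the price tends to $1$ if and only if $\lambda\le\lambda_c:=\Psi^{-1}(c_*^2)$, and $0<\lambda_c<\infty$.*

*Proof.* **Lower bound.** Since $\Pi\ge1$, let $\lambda>0$. Choose methods $R$ attaining $\Pi$ up to $o(1)$. By Corollary 2 and (2), $e(R,0)^2\le Ce^{-\Lambda N_1}$. By Markov's inequality, the set

$$\mathcal E=\{z\in\mathcal X:\ \|z-R(Az)\|>\delta_1\}$$

has $P(\mathcal E)\le e^{-(\lambda-o(1))N_1}$.

Take a regular profile with $\int H(s)<\lambda'<\lambda$, and its random noise at level $\delta_1$. By (3),

$$\tilde P(\mathcal E)\le e^{\lambda'N_1}P(\mathcal E)+o(1)\to0 .$$

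So $\|x-R(A(x+h))\|\ge\|h\|-\delta_1$ with probability tending to one. Since $\delta_1=o(\delta_1^\kappa)$, (1) and (3) yield

$$\liminf\delta_1^{-2\kappa}e(R,\delta_1)^2\ge\int u^{-2\nu}s .$$

By approximation, the supremum over these profiles is $\Psi(\lambda)$. Lemma 4.1 completes the lower bound.

**Upper bound.** Fix $0<\theta<1/2$ and an integer $J\ge1$, and put $q=1+\theta$ and $U=q^J$. For $j\ge-J$ let

$$I_j=\{k:\ q^jN_1<k\le q^{j+1}N_1\},\qquad m_j=\#I_j .$$

The indices $k\le N_1/U$ are called *low*, the blocks with $-J\le j<2J$ *middle*, and the remaining blocks *high*. Let $G_j,D_j,F_j,d_j$ be the quantities of Lemma 4.3 for $I_j$. For large $N_1$ we have $\theta^2d_j/16\ge c_\theta q^jN_1$, with $c_\theta>0$ independent of $J$. We take $J$ so large that $c_\theta U^2/2>\lambda+1$.

Define

$$|z|_j^2=\frac1{m_j}\sum_{k\in I_j}\frac{z_k^2}{\gamma_k^2},\qquad T(z)=\sum_{j\text{ middle}}m_jH\big((|z|_j^2-1)_+\big),\qquad\mathcal A=\{T(z)>(\lambda+\theta)N_1\}.$$

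The method returns the low coefficients $z_k$ unchanged and shrinks every high block. It shrinks the middle blocks on $\mathcal A$, and otherwise returns them unchanged.

Fix $\delta\in[\delta_0,\delta_1]$ and a deterministic noise $h$ at level $\delta$. All $o$-terms below refer to $\delta_1\to0$ and are uniform in $\delta$ and $h$. We write $F_{mid}$, $F_{high}$ and $D_{mid}^2$ for the corresponding sums of $F_j$ and $D_j^2$.

*Step 1: the ideal risk.* We have $F_j\le(1-w)^2G_j^2+w^2D_j^2$ for every $w$. Take $w=\max_{I_j}\phi_k$, which is at most $q^\mu\min_{I_j}\phi_k$. Then (4) gives

$$F_{mid}+F_{high}\le(q^{2\mu}c_*^2+o(1))\delta^{2\kappa}.\tag{5}$$

*Step 2: low and high indices.* The low indices contribute at most $\delta^2(N_1/U)^{2\mu}\le U^{-2\mu}\delta^{2\kappa}$ to the mean squared error. By Lemma 4.3 with $\beta=1/2$, the choice of $J$, and (2), the high blocks contribute at most $\Theta F_{high}+o(\delta^{2\kappa})$.

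*Step 3: middle blocks on $\mathcal A$.* We claim that these contribute at most $\Theta F_{mid}\mathbb P(\mathcal A)+o(\delta^{2\kappa})$. If $\delta\ge\delta_1^2$, then $\delta^{2\kappa}\ge N_1^{2-4\nu}$, while the remainder in Lemma 4.3 is exponentially small in $N_1$.

Now let $\delta<\delta_1^2$. The function $t\mapsto H((t^2-1)_+)^{1/2}$ is $1$-Lipschitz: for $t>1$, the bound on its derivative is equivalent to $4\log t\le t^2-t^{-2}$. Hence

$$\sqrt{T(z)}\le\sqrt{T(x)}+\Big(\sum_{k\le U^2N_1}\frac{h_k^2}{\gamma_k^2}\Big)^{1/2}\le\sqrt{T(x)}+\delta(U^2N_1)^{\mu+\nu}=\sqrt{T(x)}+o(\sqrt{N_1}).$$

Chernoff's bound $\mathbb P\{\chi_m^2\ge m(1+s)\}\le e^{-mH(s)}$ shows that each of the $3J$ independent summands of $T(x)$ is stochastically dominated by a standard exponential variable. Thus

$$\mathbb P\{T(x)>u\}\le(1-\beta)^{-3J}e^{-\beta u},\qquad0<\beta<1 .$$

Choose $\beta$ with $\beta^2(\lambda+\theta)>\lambda$. Then $\mathbb P(\mathcal A)^\beta=o(e^{-\Lambda N_1})$, and the claim follows from Lemma 4.3 and (2).

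*Step 4: middle blocks off $\mathcal A$.* These contribute $D_{mid}^2\mathbb P(\mathcal A^c)$, and $D_{mid}^2\le U^{4\mu}\delta^{2\kappa}$. Put $\bar s_j=|h|_j^2$. Then

$$|z|_j^2=|x|_j^2+2Z_j\sqrt{\bar s_j/m_j}+\bar s_j$$

with standard normal $Z_j$. With probability $1-o(1)$ we therefore have $|z|_j^2\ge(1-N_1^{-1/4})(1+\bar s_j)$ for all middle $j$.

Off $\mathcal A$ these $|z|_j$ are bounded independently of $N_1$, so the last inequality implies $\bar s_j\le(|z|_j^2-1)_++o(1)$. Consequently, either $\mathbb P(\mathcal A^c)=o(1)$ or

$$\sum_{j\text{ middle}}m_jH(\bar s_j)\le(\lambda+2\theta)N_1.\tag{6}$$

Suppose that (6) holds. Let $b=2\mu+2\nu+1$. For middle $j$ define $s=q^{-b}\bar s_j$ on $\Delta_j=(q^jN_1/N,\,q^{j+1}N_1/N]$, and let $s=0$ elsewhere. For $k\in I_j$, $u\in\Delta_j$ and large $N_1$, both $k/(Nu)$ and $m_j/(N|\Delta_j|)$ lie in $[1/q,q]$. The noise constraint then shows that $s$ is a profile. By (6) and convexity, $\int H(s)\le(\lambda+2\theta)N_1/N$. The same comparison gives

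$$D_{mid}^2\le q^{2b}\delta^{2\kappa}\int u^{-2\nu}s\le q^{2b}\,\Psi\big((\lambda+2\theta)N_1/N\big)\,\delta^{2\kappa}.\tag{7}$$

*Step 5: summation.* The mean squared error is at most

$$\mathbb P(\mathcal A)\,\Theta(F_{mid}+F_{high})+\mathbb P(\mathcal A^c)\big[D_{mid}^2+\Theta F_{high}\big]+(U^{-2\mu}+o(1))\delta^{2\kappa}.$$

The first term is controlled by (5). If (6) fails, the second is $o(\delta^{2\kappa})$. If (6) holds, there are two cases.

- If $N\le UN_1$, then $F_{high}\le\sum_{k>U^2N_1}\gamma_k^2\le CU^{1-2\nu}\delta^{2\kappa}$. By (7), the square bracket is at most
$$\big(q^{2b}\Psi(\lambda+2\theta)+C\Theta U^{1-2\nu}\big)\delta^{2\kappa}.$$
- If $N>UN_1$, then by (5) and (7) it is at most
$$\big(q^{2b}\Psi((\lambda+2\theta)/U)+\Theta q^{2\mu}c_*^2+o(1)\big)\delta^{2\kappa}.$$

Let $\delta_1\to0$, then $J\to\infty$, then $\theta\to0$. Lemmas 4.1 and 4.2 give $\limsup\Pi^2\le\max\{1,\Psi(\lambda)/c_*^2\}$. □

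### 4.3. Relation to previous work

Known ways around the veto add information about the noise or the solution. The papers [2, 3, 16] restrict the structure of the noise. In [4, 5, 13] the noise is random, and [11] uses repeated measurements. Ivanov's quasi-solutions [12] need no noise level when the solution lies in a known compact set. A Gaussian prior gives full mass to no compact set, and Theorem 1 quantifies what its tails cost.

A Gaussian prior with bounded noise of *known* level is a mixed setting of information-based complexity; see Plaskota [20]. A misspecified level was recently studied by Behrens et al. [6]. They show that Tikhonov regularization tuned to $\bar\delta$ loses the factor $\frac12(\sqrt{\delta/\bar\delta}+\sqrt{\bar\delta/\delta})$ in its worst case bound under a source condition. We know of no earlier determination of the loss over all methods in the average case setting.

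Several ingredients are borrowed. Lemma 3.1 is Douglas' factorization argument [10]. Comparison with a Gaussian law that nearly satisfies a norm constraint, and the weights $\phi_k$, go back to Pinsker [19]; see [15] for noncommuting operators. Here the roles of solution and noise are exchanged.

The change of measure in Theorem 1(a) is that of Brown and Low [8]. The selection in Theorem 1(b) is Lepskii's [18], in the form used for an unknown corruption level by Jain, Orlitsky and Ravindrakumar [14], where an additive error floor also appears. Blockwise shrinkage is a standard tool for sharp adaptation [9].

## 5. The first local minimum principle

The methods above use the prior. We now give a rule which uses only the quasi-optimality function.

### 5.1. Framework

Let $R_0,R_1,\dots$ be bounded linear methods. From now on $x_n=R_nAx$ and $x_n^\delta=R_ny^\delta$. In the notation of [3], let

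$$f(n)=\|x_{n+1}^\delta-x_n^\delta\|,\qquad g(n)=\|x_{n+1}-x_n\|,\qquad b(n)=\|x-x_n\| .$$

Let $G(n)$ and $B(n)$ be the $L^2(P)$-norms of $g(n)$ and $b(n)$, and put $S(n)=\delta\|R_n\|$. Then $e(R_n,\delta)^2=B(n)^2+S(n)^2$.

**Assumption 5.1.** The norms $\|R_n\|$ are nondecreasing, $B(n)$ decreases to $0$, and $1<w_1\le G(n)/G(n+1)\le w_2$ for all $n$.

Fix $1<\rho<w_1$ and choose the first local minimum of $\rho^nf(n)$, that is,

$$n_*=\min\{n\ge0:\ \rho f(n+1)>f(n)\},\qquad R_*(y^\delta)=x_{n_*}^\delta .$$

If there is no such $n$, then $(x_n^\delta)$ is a Cauchy sequence. In that case we put $n_*=\infty$ and return its limit.

### 5.2. Analysis

Let $d=\inf_nG(n)^2/\|(R_{n+1}-R_n)AK\|^2$ be the least effective dimension of an increment.

**Theorem 3.** *Under Assumption 5.1 there are $c,C>0$, depending only on $\rho,w_1,w_2$, such that for all $\delta>0$*

$$e^{avg}(R_*,\delta)\le C\inf_{n\ge1}e(R_n,\delta)+C\,B(0)\,e^{-cd}.$$

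*Proof.* Denote the infimum by $E$. The triangle inequality gives

$$G(n)\le2B(n),\qquad B(n)\le\sum_{i\ge n}G(i)\le CG(n),\qquad|f(n)-g(n)|\le2S(n+1).$$

Choose $0<\theta<1/2$ with $\rho(1+2\theta)\le w_1(1-2\theta)$. Let $m$ be the least $n\ge0$ with $2S(n+1)>\theta G(n)$, and put $k=\max\{m-1,0\}$.

For $n\le m$ we have $B(n)\ge G(m)/2$, and for $n>m$ we have $S(n)>\theta G(m)/2$. Hence $G(k)\le w_2G(m)\le CE$. Also $S(k+1)\le CE$. This follows from the minimality of $m$ if $m\ge1$, and from $S(1)\le E$ if $m=0$.

If $n_*\ge k$, then $f(n)\le\rho^{k-n}f(k)$ for $k\le n<n_*$. Thus

$$\|x-R_*(y^\delta)\|\le b(k)+S(k)+\frac\rho{\rho-1}\big(g(k)+2S(k+1)\big).$$

The right-hand side does not depend on $\xi$, and its $L^2(P)$-norm is at most $CE$.

If $n_*=n<k$, then $|f(i)-g(i)|\le\theta G(i)$ for $i=n,n+1$. If also $|g(i)-G(i)|\le\theta G(i)$ for both indices, then

$$\rho f(n+1)\le\frac{\rho(1+2\theta)}{w_1}G(n)\le(1-2\theta)G(n)\le f(n),$$

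which contradicts $n_*=n$. So $x$ lies in a set $\Omega_n$ that does not depend on $\xi$, and $P(\Omega_n)\le4e^{-\theta^2d/16}$ by (G2). The error is then at most $b(n)\mathbf 1_{\Omega_n}+S(k)$. By (G1) and the geometric decay of $B$,

$$\sum_n\mathbb E\,b(n)^2\mathbf 1_{\Omega_n}\le2\sqrt3\,e^{-\theta^2d/32}\sum_nB(n)^2\le CB(0)^2e^{-\theta^2d/32}.\qquad\square$$

**Corollary 4.** *Let Assumption 4.1 hold, and let $q>1$ and $1<\rho<q^{\nu-1/2}$. Let $R_n$ be spectral cut-off at $l(n)=\lfloor n_0q^n\rfloor$. There are $c,C>0$ such that, for all large $n_0$,*

$$e^{avg}(R_*,\delta)\le C\,e_*(\delta)\qquad\text{whenever}\qquad e^{-cn_0}\le\delta\le n_0^{-a}.$$

*If $\nu\le2\mu$, the same holds for Tikhonov regularization with $\alpha_n=(n_0q^n)^{-2\mu}$.*

*Proof.* Put $m=n_0q^n$. The operator $R_nA$ is diagonal with entries $\varphi(k/m)$, where $\varphi=\mathbf 1_{(0,1]}$ or $\varphi(u)=1/(1+u^{2\mu})$, respectively. Thus $(R_{n+1}-R_n)AK$ has entries $m^{-\nu}\chi(k/m)$, where

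$$\chi(u)=u^{-\nu}\big(\varphi(u/q)-\varphi(u)\big)$$

is bounded, piecewise continuous and at most $u^{-\nu}$.

It follows that $G(n)^2\sim m^{1-2\nu}\int\chi^2$ as $n_0\to\infty$, uniformly in $n$. Hence Assumption 5.1 holds with fixed $w_2\ge w_1>\rho$, and $d\ge c'n_0$.

If $\delta\le n_0^{-a}$, then some $n\ge1$ has $m\asymp N(\delta)$. Since $\|R_n\|\le m^\mu$, this gives $e(R_n,\delta)\le C\delta^\kappa$. For small $c$ and $\delta\ge e^{-cn_0}$, the remainder in Theorem 3 is also at most $C\delta^\kappa$. Now apply Lemma 4.1. □

By Corollary 2, no order optimal method, even one that knows the prior, can extend this window downwards except by improving the constant $c$.

**Remark 1.** Global minimization of $f$ over $0\le n\le\bar n$ behaves very differently. For spectral cut-off take $\xi=v_{l(\bar n)}$. Then $f(\bar n)=g(\bar n)$, and $f(n)^2\ge g(n)^2-\langle x,u_{l(\bar n)}\rangle^2$ for $n<\bar n$. By (G2) and a union bound, $\bar n$ is the minimizer with probability at least $1/2$ once $n_0$ is large.

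The error at $\delta_1$ is therefore at least of order $\delta_1l(\bar n)^\mu$, while the error at $\delta_0$ is at least $B(\bar n)$. Order optimality at both levels forces $N(\delta_0)\lesssim l(\bar n)\lesssim N(\delta_1)$. So the ratio $\delta_1/\delta_0$ must stay bounded.

**Remark 2.** Local minimizers of the quasi-optimality function have been used before. For Tikhonov regularization, Raus and Hämarik [21] prove that one of them is a good parameter up to a logarithmic factor, and they propose rules for finding it. For a Gaussian solution, Theorem 3 identifies a good local minimizer of the weighted function, with a constant factor and uniformly over all noise.

## Conclusion

Averaging over a Gaussian solution does not remove the Bakushinskii veto, but it changes the scale on which the veto acts. Under power type decay it is enough to locate the noise level in an exponentially wide window. Below the critical width this costs nothing asymptotically, and stopping at the first local minimum of the weighted quasi-optimality function is order optimal on windows of the same type.

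Theorems 1 and 3 cover both average case criteria. The exact constant in Theorem 2 is proved for the criterion $e$ only; for $e^{avg}$ we have determined the order of the price.

## References

[1] A. B. Bakushinskii. Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion. *USSR Comput. Math. Math. Phys.* 24(4):181–182, 1984.

[2] F. Bauer and S. Kindermann. The quasi-optimality criterion for classical inverse problems. *Inverse Problems* 24:035002, 2008.

[3] F. Bauer and P. Mathé. Parameter choice methods using minimization schemes. WIAS Preprint 1474, 2009.

[4] F. Bauer and M. Reiß. Regularization independent of the noise level: an analysis of quasi-optimality. *Inverse Problems* 24:055009, 2008.

[5] S. Becker. Regularization of statistical inverse problems and the Bakushinskii veto. arXiv:1011.3669.

[6] A. Behrens, M. Iske, M. Jiang, P. Maass and S. Neumayer. A remark on an error analysis for classical and learned Tikhonov regularization schemes. arXiv:2604.00759.

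[7] V. I. Bogachev. *Gaussian Measures*. American Mathematical Society, 1998.

[8] L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24:2524–2535, 1996.

[9] L. Cavalier and A. B. Tsybakov. Sharp adaptation for inverse problems with random noise. *Probab. Theory Related Fields* 123:323–354, 2002.

[10] R. G. Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. *Proc. Amer. Math. Soc.* 17:413–415, 1966.

[11] B. Harrach, T. Jahn and R. Potthast. Beyond the Bakushinskii veto: regularising linear inverse problems without knowing the noise distribution. arXiv:1811.06721.

[12] V. K. Ivanov. On linear problems which are not well-posed. *Dokl. Akad. Nauk SSSR* 145:270–272, 1962.

[13] T. Jahn. Noise level free regularisation of general linear inverse problems under unconstrained white noise. arXiv:2207.05997.

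[14] A. Jain, A. Orlitsky and V. Ravindrakumar. Robust estimation algorithms don't need to know the corruption level. arXiv:2202.05453.

[15] A. Juditsky and A. Nemirovski. Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Ann. Statist.* 46:1603–1629, 2018.

[16] S. Kindermann and A. Neubauer. On the convergence of the quasioptimality criterion for (iterated) Tikhonov regularization. *Inverse Probl. Imaging* 2:291–299, 2008.

[17] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28:1302–1338, 2000.

[18] O. V. Lepskii. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35:454–466, 1990.

[19] M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* 16:120–133, 1980.

[20] L. Plaskota. *Noisy Information and Computational Complexity*. Cambridge University Press, 1996.

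[21] T. Raus and U. Hämarik. Heuristic parameter choice in Tikhonov method from minimizers of the quasi-optimality function. arXiv:1708.02149.
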